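# The Price of a Network-Independent $L_2$-Gain for Linear Optimization Protocols on Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— On an undirected network, the primal-dual gradient algorithm converges exponentially for smooth $m$-strongly convex costs and has $L_2$-gain at most $1/m$, however large the network is. We determine how much of this survives on directed networks. We consider linear time-invariant protocols that are the same at every agent and on every network, run over strongly connected doubly stochastic networks with a common positive link delay. The incremental gain from gradient disturbances must be at most $\gamma$ on all such networks, for all smooth $m$-strongly convex costs, which may be multivariate and time-varying. The best rate of convergence for fixed costs then falls into four regimes. If a Lipschitz bound on the gradients is known, convergence can be exponential when $\gamma>1/m$. When $\gamma=1/m$, every rate $t^{-a}$ with $a<1$ is attainable, but an integrable error is not. If no such bound is known, the optimal rate is $t^{-1/2}$ when $\gamma>1/m$ and $t^{-1/3}$ when $\gamma=1/m$. Our protocols are explicit but infinite-dimensional. This is unavoidable: a finite-dimensional protocol that is stable and exact on all these networks has gain at least proportional to $n$ on the directed ring of $n$ agents.**

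## I. Introduction

When a distributed optimization algorithm runs online, its gradients are corrupted by measurement errors and its costs drift. The agents may also know little about the network that they belong to. One would therefore like a single algorithm whose sensitivity to disturbances is bounded once and for all, over every network.

Simpson-Porco [1] showed that the primal-dual gradient algorithm has this property. For $m$-strongly convex costs, its $L_2$-gain from a gradient disturbance to the primal variables is at most $1/m$, whatever the equality constraints and time constants. The proof rests on a skew-symmetric interconnection, so every link must carry information in both directions. The closing section of [1] suggests that a dissipativity-based design might also handle directed communication, delay and inequality constraints. Here we ask whether the network-independent gain can be kept under directed, delayed communication, and at what price.

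### A. Related Literature

The control-theoretic study of distributed primal-dual algorithms goes back to Wang and Elia [2]. Exponential convergence for smooth strongly convex costs is proved in [3], and $\mathcal H_2$ performance is computed in [4]. On undirected networks, Hatanaka *et al.* [5] use the scattering transformation to retain passivity under delay.

On balanced digraphs, Gharesifard and Cortés [6] showed that the standard dynamics can fail to converge. They, and Kia *et al.* [7], restored convergence with network-dependent gains. Li, Chesi and Hong [8] used input-feedforward passivity to select gains from local information. The recent dissipativity analysis [9] covers unbalanced digraphs, under a condition involving the algebraic connectivity. To our knowledge, none of these works bounds the disturbance gain uniformly over directed networks.

Limits on scalable performance are known for vehicle strings [10], and Tegling *et al.* [11] prove that second-order consensus with fixed gains loses stability on large directed rings. Those results concern particular feedback architectures. Our algorithm class is a continuous-time version of the general linear models in [12], [13], with no restriction on the dimension of states or messages.

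### B. Robustness vs. Speed

On undirected networks, the optimal gain $1/m$ is compatible with exponential convergence and requires no knowledge of the smoothness of the costs. On directed networks, each of these two features has a cost. The table gives the best rate for a linear time-invariant protocol with gain at most $\gamma$ on every network, in the setting of Section III. No exact protocol has $\gamma<1/m$.

| | $\gamma>1/m$ | $\gamma=1/m$ |
|---|---|---|
| Lipschitz bound known | exponential | $t^{-a}$ for any $a<1$, but not integrable |
| No Lipschitz bound known | $t^{-1/2}$ | $t^{-1/3}$ |

### C. Contributions

Theorem 4.1 constructs a protocol for each entry of the table. The one for the lower right entry is a primal-dual algorithm whose dual subsystem is passive although its links are directed. Theorem 5.1 shows that the three polynomial entries cannot be improved. Theorem 5.3 shows that no exact finite-dimensional protocol has a network-independent gain. Proposition 5.4 confirms that the polynomial rates are not forced by the delay alone.

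The lower bounds concern linear time-invariant protocols that do not depend on the network or on agent identities. They do not apply to algorithms tuned to the network size, or to adaptive or time-varying ones.

### D. Notation

The open right half-plane is $\mathbb C_+$, the open unit disc is $\mathbb D$, and $\mathrm j=\sqrt{-1}$. Fractional powers are principal. The vector of ones is $\mathbb 1$, and $J=\mathbb 1\mathbb 1^{\mathsf T}/n$. Matrices of size $n\times n$ act on $(\mathbb R^d)^n$ blockwise. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $*$ for convolution on $[0,\infty)$. The letter $c$ denotes positive constants that may change between occurrences.

## II. Review of $L_2$-Gains and Analytic Functions

### A. $L_2$-Gains

A causal map $w\mapsto x$ has *incremental $L_2$-gain* at most $\gamma$ if
$$\|x-x'\|_{L_2[0,T]}\le\gamma\,\|w-w'\|_{L_2[0,T]}$$
for all $T$ and all locally square-integrable inputs $w,w'$. We simply say *gain*. Convolution with an exponentially bounded kernel has gain at most $\gamma$ if and only if its transfer function extends analytically to $\mathbb C_+$ with norm at most $\gamma$. A function that is analytic and $O(1/(1+|s|))$ on $\mathbb C_+$ is the Laplace transform of an $L_2$ signal. See [14] for background.

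### B. Three Facts on Analytic Functions

*Von Neumann's inequality* [15]. If $\|X\|\le1$ and $\phi$ is analytic near $\overline{\mathbb D}$, then $\|\phi(X)\|\le\sup_{\mathbb D}|\phi|$.

*The Phragmén–Lindelöf principle.* If $\phi$ is bounded and analytic on $\mathbb C_+$, and $\limsup|\phi|\le M$ at every point of the imaginary axis, then $|\phi|\le M$.

*The Schwarz–Pick lemma.* If $W$ is analytic with $\operatorname{Re}W>0$, then $|W'|/\operatorname{Re}W$ is at most $1/\operatorname{Re}s$ on $\mathbb C_+$, and at most $2/(1-|\xi|^2)$ on $\mathbb D$. The same bounds hold for $|W'|/|W|$. Integrating along geodesics gives, respectively,
$$|W(\varepsilon)|\le\frac{\sigma}{\varepsilon}\,|W(\sigma)|,\qquad 0<\varepsilon<\sigma, \tag{1}$$
$$|W(\xi')|\le\frac{1+\varrho}{1-\varrho}\,|W(\xi)|,\qquad \varrho=\frac{|\xi-\xi'|}{|1-\bar\xi\xi'|}. \tag{2}$$

## III. Linear Protocols for Distributed Optimization

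Consider $n\ge2$ agents with variables $x_i\in\mathbb R^d$, and the problem
$$\text{minimize}\quad f(x)=\sum\nolimits_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad x_1=\dots=x_n.$$
For differentiable strongly convex costs, the optimizer $x^*$ is determined by $Jx^*=x^*$ and $J\nabla f(x^*)=0$.

To model online operation, we allow the costs to depend on time. Fix $m>0$. For $m<\ell<\infty$, the class $\mathcal F(m,\ell)$ consists of costs $f_i(x_i,t)$, in any dimension $d$, that are $m$-strongly convex in $x_i$ and whose gradients are jointly continuous and $\ell$-Lipschitz in $x_i$. The class $\mathcal F(m,\infty)$ is the union of these classes over $\ell$.

A *network* is an irreducible doubly stochastic matrix $P=(p_{ik})$, so $\|P\|\le1$. The *directed ring* is the cyclic permutation matrix. Every message is delayed by a fixed time $h>0$. A *protocol* is a system
$$\begin{aligned}\dot\eta_i&=A\eta_i+Bu_i+E\sum\nolimits_k p_{ik}\,\eta_k(t-h),\qquad x_i=C\eta_i,\\ u_i&=w_i-\nabla f_i(x_i,t),\end{aligned} \tag{3}$$
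started from rest, where $w$ is the disturbance. Here $A$ generates a strongly continuous semigroup on a real Hilbert space, and $B,C,E$ are bounded operators. One copy of the linear system is run for each of the $d$ coordinates. The operators may depend on $m,\ell,\gamma,h$, but not on the agent, the network or the particular costs. The protocol is *finite-dimensional* if the Hilbert space is.

The map $u\mapsto x$ is a convolution with an exponentially bounded kernel, so (3) has a unique global solution. Substituting $u=-qx+v$ for a scalar $q$ gives
$$\hat x(s)=G_q(s,e^{-hs}P)\,\hat v(s),\qquad G_q(s,\xi)=C(s-A+qBC-\xi E)^{-1}B. \tag{4}$$
The scalar *symbol* $G_q$ is analytic and bounded for $|\xi|\le1$ and $\operatorname{Re}s\ge\sigma_1$, when $\sigma_1$ is large.

A protocol is *$(\gamma,\ell)$-robust* if $w\mapsto x$ has gain at most $\gamma$ on every network, for all costs in $\mathcal F(m,\ell)$. It is *exact* if $x(t)\to x^*$ on every network, whenever $w=0$ and the costs are time-invariant members of that class. It has *rate* $t^{-a}$ if in the same circumstances $\|x(t)-x^*\|=O(t^{-a})$. Exponential convergence is defined likewise. The constants in these convergence statements may depend on the network and the costs.

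## IV. $L_2$-Gain Analysis of Four Protocols

We build the protocols from two subsystems. Both use the network only through
$$\mu(s,\xi)=\frac{1+s-\xi}{1+h},$$
which has positive real part for $s\in\mathbb C_+$ and $|\xi|\le1$. The normalization gives $\mu(s,e^{-hs})=s+O(s^2)$.

**The oscillator bank.** Let $N\ge2$ be an integer and put $\beta=1-1/N$. We use the classical identity [16]
$$\frac{z^{\beta-1}}{1+z^\beta}=\int_0^\infty\frac{\rho(r)\,\mathrm dr}{z+r},\qquad \rho(r)=\frac{\sin\pi\beta}{\pi}\,\frac{r^{\beta-1}}{1+2r^\beta\cos\pi\beta+r^{2\beta}},$$
valid for $z\notin(-\infty,0]$. Here $\rho$ is a probability density. Given an input $v$, the agents run
$$\begin{aligned}\dot\nu_r&=v-\sqrt r\,y_r,\\ \dot y_r&=-y_r+Py_r(t-h)+(1+h)\sqrt r\,\nu_r\end{aligned} \tag{5}$$
for $r>0$, and output $\int\nu_r\,\rho(r)\,\mathrm dr$. This is in the spirit of diffusive realizations of fractional operators [17]. The symbol of the bank is
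$$V_N=\int_0^\infty\frac{\rho(r)\,\mathrm dr}{s+r/\mu}=\frac{s^{\beta-1}\mu^\beta}{1+s^\beta\mu^\beta}. \tag{6}$$
The integral shows that $\operatorname{Re}V_N>0$ on $\mathbb C_+\times\overline{\mathbb D}$.

**The filter bank.** Let $b>0$. For $z\notin(-\infty,-1]$, put
$$\psi(z)=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}=\frac2\pi\int_0^1\frac{rz}{1+rz}\sqrt{\frac{1-r}{r}}\,\mathrm dr.$$
To check the equality, expand at $z=0$. The $k$th moment of the density is $4^{-k}$ times the $k$th Catalan number. Given an input $v$, the agents run $\dot\varphi=v-\varphi$ and
$$\big(1+(1+h)br\big)\dot y_r=-y_r+Py_r(t-h)+(1+h)br\,(v-\varphi)$$
for $0<r<1$. They output the average of $y_r$ with respect to the same density. The symbol is
$$F_b=\frac{1}{1+s}\cdot\frac2\pi\int_0^1\frac{brs}{brs+\mu}\sqrt{\frac{1-r}{r}}\,\mathrm dr=\frac{\psi(bs/\mu)}{1+s}. \tag{7}$$
On $\mathbb C_+\times\overline{\mathbb D}$ we have $s/\mu\notin(-\infty,0]$, and hence $|F_b|<1$. Each individual filter resonates sharply on a long directed ring, but the filters resonate at different frequencies and their average stays bounded.

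**The protocols.** Given $\gamma\ge1/m$, put $\delta=m-1/\gamma\in[0,m)$. When $\ell<\infty$, put $q=(m+\ell)/2$. Writing symbols for the corresponding operators, define
$$\begin{aligned}
\Sigma_1:&\quad x=\psi(b)^{-1}F_b\,(x+u/q),\\
\Sigma_2:&\quad x=(1+s+V_N)^{-N}(x+u/q),\\
\Sigma_3:&\quad \dot x=u+\delta x-\delta V_2\,x,\\
\Sigma_4:&\quad \dot x=u-V_3\,x.
\end{aligned}$$
All four have the form (3). The state space of each bank is an $L_2$ space for its probability density. The terms containing $\sqrt r$ in (5) generate a group that preserves $\nu_r^2+y_r^2/(1+h)$, and all other terms are bounded. The protocols are local series and feedback connections of these banks with first-order filters and integrators.

*Theorem 4.1 (**Achievable Performance**):* Let $m,h>0$.

(i) If $\ell<\infty$, $\gamma>1/m$, and $b$ is so large that $\psi(b)\ge1-\delta/q$, then $\Sigma_1$ is $(\gamma,\ell)$-robust and converges exponentially.

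(ii) If $\ell<\infty$ and $N\ge3$, then $\Sigma_2$ is $(1/m,\ell)$-robust and has rate $t^{-(1-2/N)}$.

(iii) If $\gamma>1/m$, then $\Sigma_3$ is $(\gamma,\infty)$-robust and has rate $t^{-1/2}$.

(iv) $\Sigma_4$ is $(1/m,\infty)$-robust and has rate $t^{-1/3}$.

Statement (i) says that, with a known smoothness bound, an arbitrarily small concession in gain buys exponential convergence on every network. The protocol $\Sigma_4$ is the closest relative of the algorithm in [1]. It keeps the primal subsystem, replaces the dual integrator by the oscillator bank, and does not use $m$.

The proof rests on the following lemma, which uses the classical techniques of loop shifting and exponential weighting [14].

*Lemma 4.2 (**Gain and Rate from the Symbol**):* Fix a protocol, a network, and costs in $\mathcal F(m,\ell)$ with $\ell<\infty$. Let $q=(m+\ell)/2$ and $\delta=m-1/\gamma\in[0,m)$. Suppose that $\mathbf G(s)=G_q(s,e^{-hs}P)$ extends analytically to $\mathbb C_+$ with $\|\mathbf G\|\le1/(q-\delta)$. Then the gain is at most $\gamma$. If also $w=0$ and the costs are time-invariant, the following hold.

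(a) If $\mathbf G$ is analytic and $O(1/(1+|s|))$ on $\operatorname{Re}s\ge-\sigma$ for some $\sigma>0$, and $\mathbf G(0)=J/q$, then $x\to x^*$ exponentially.

(b) Let $0<a<1$. Then $\|x(t)-x^*\|=O(t^{-a})$, provided that

- $\mathbf G$ is analytic at every nonzero point of the imaginary axis;
- for large $|s|$ with $\operatorname{Re}s\ge-1$, it is analytic and equals $\kappa I/s+O(|s|^{-2})$ for some $\kappa\in\mathbb R$;
- near $0$, it is a convergent power series in $s^{1/N}$, for some $N$, of the form $J/q+O(|s|^a)$.

*Proof:* Let $g$ be the kernel of $\mathbf G$. The map $\Delta(x,t)=qx-\nabla f(x,t)$ is $(q-m)$-Lipschitz in $x$, and (3) reads $x=g*(w+\Delta(x,\cdot))$. For two inputs, with norms in $L_2[0,T]$,
$$(q-\delta)\|x-x'\|\le\|w-w'\|+(q-m)\|x-x'\|.$$
Since $m-\delta=1/\gamma$, the gain is at most $\gamma$.

Now let $w=0$, let the costs be time-invariant, and put $e=x-x^*$. In both cases we show below that $g$ is integrable, so that $\int_0^\infty g=J/q$. Since $J\Delta(x^*)=qx^*$, we then have
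$$e=g*v+e_0,\qquad \|v(t)\|\le(q-m)\|e(t)\|,\qquad e_0(t)=-\int_t^\infty g(t')\Delta(x^*)\,\mathrm dt', \tag{8}$$
where $v=\Delta(x)-\Delta(x^*)$. Note that $\vartheta=(q-m)/(q-\delta)<1$.

(a) Decrease $\sigma$ so that $(q-m)\sup_{\operatorname{Re}s\ge-\sigma}\|\mathbf G\|<1$. We have $e^{\sigma t}g\in L_2$, so $g$ is integrable and $e_0=O(e^{-\sigma t})$. Multiply (8) by $e^{\sigma t/2}$. The small-gain argument above gives $e^{\sigma t/2}v\in L_2$. The Cauchy–Schwarz inequality then shows that $e^{\sigma t/2}(g*v)$ is bounded, which proves (a).

(b) The hypotheses give $g\in L_2$, with Fourier transform $\mathbf G(\mathrm j\omega)$. For $k=1,2$, the $k$th derivative of this transform is $O(|\omega|^{a-k})$ near zero. By Cauchy's estimates, it is $O(\omega^{-2})$ at infinity.

Up to a constant factor, $tg(t)$ is the inverse Fourier transform of the first derivative. Let $t\ge1$. The range $|\omega|\le1/t$ contributes $O(t^{-a})$ to that integral. So does the remaining range, after one integration by parts. Since $g$ is locally bounded,
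$$\|g(t)\|\le c(1+t)^{-1-a},\qquad \|e_0(t)\|\le c(1+t)^{-a}.$$
Splitting the integral at $t/2$ also gives, for $t\ge R\ge0$,
$$\int_R^t(1+t')^{-1-a}(1+t-t')^{-a}\,\mathrm dt'\le c(1+R)^{-a}(1+t)^{-a}. \tag{9}$$

Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $[0,R]$ and $R\ge1$. Choose $\varepsilon=\varepsilon(R)>0$ so small that $\|e^{\varepsilon t}g_1-g\|_{L_1}\le cR^{-a}$, and define
$$[v](t)=\Big(\int_0^te^{-2\varepsilon(t-t')}\|v(t')\|^2\,\mathrm dt'\Big)^{1/2}.$$
Then $[g_1*v]\le\big((q-\delta)^{-1}+cR^{-a}\big)[v]$. Minkowski's inequality gives $[g_2*v]\le\|g_2(\cdot)\|*[v]$. By (8) and (9), the finite number $M_T=\sup_{t\le T}(1+t)^a[e](t)$ satisfies
$$M_T\le(\vartheta+cR^{-a})M_T+c_R,$$
where $c$ is independent of $R$, and neither $c$ nor $c_R$ depends on $T$. Taking $R$ large gives $[e](t)=O((1+t)^{-a})$, and hence the same bound for $[v]$. Finally, cutting the convolution into unit intervals gives
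$$\|(g*v)(t)\|\le c\sum_{0\le k\le t}(1+k)^{-1-a}\,[v](t-k)=O(t^{-a}),$$
by the same splitting as in (9). □

*Proof of Theorem 4.1:* Fix a network and costs. For $\Sigma_3$ and $\Sigma_4$, apply the lemma with any finite Lipschitz bound for these costs; the protocols do not depend on it. Substituting $u=-qx+v$, the four symbols $G_q$ are
$$\frac{F_b}{q\,\psi(b)},\qquad \frac{1}{q(1+s+V_N)^{N}},\qquad \frac1{s+q-\delta+\delta V_2},\qquad \frac1{s+q+V_3}. \tag{10}$$
Recall that $|F_b|<1$ and $\operatorname{Re}V_N>0$, and that $\delta=0$ in (ii) and (iv). Each symbol is therefore bounded by $1/(q-\delta)$ on $\mathbb C_+\times\overline{\mathbb D}$. Von Neumann's inequality transfers this bound to $\mathbf G$, and Lemma 4.2 gives all four gain bounds.

For the rates, we write $\mu$ and $V_N$ for the matrices obtained by setting $\xi=e^{-hs}P$. The subspaces $\operatorname{span}\mathbb 1$ and $\mathbb 1^\perp$ are invariant under $P$, and $\mu$ has the following properties.

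- If $\operatorname{Re}s\ge0$ and $s\ne0$, its eigenvalues have nonnegative real part. They are nonzero, because $|1+s|>1$.
- On $\operatorname{span}\mathbb 1$, $\mu=s+O(s^2)$. On $\mathbb 1^\perp$, the eigenvalues of $\mu$ at $s=0$ lie in $\mathbb C_+$, because $P$ is irreducible.
- For large $|s|$ with $\operatorname{Re}s\ge-1$, $\mu=\frac{s}{1+h}\big(I+O(1/s)\big)$.

(i) By these properties, $s(brs+\mu)^{-1}$ is analytic on the closed right half-plane for every $r\in[0,1]$. Its singularity at $0$ is removable, since on $\operatorname{span}\mathbb 1$ it equals $(br+\mu/s)^{-1}$. It is also bounded for large $|s|$ with $\operatorname{Re}s\ge-1$, uniformly in $r$. By compactness, it is analytic and uniformly bounded on $\operatorname{Re}s\ge-\sigma$ for some $\sigma\in(0,1)$. Its value at $0$ is $J/(br+1)$, so (7) gives $\mathbf G(0)=J/q$. Lemma 4.2(a) applies.

(ii)–(iv) We verify the three conditions of Lemma 4.2(b). At a nonzero point of the imaginary axis, $\mu^\beta$ is analytic, and the eigenvalues of $s^\beta\mu^\beta$ have arguments in $[-\beta\pi,\beta\pi]$. Thus $V_N$ is analytic there by (6). Its eigenvalues have nonnegative real part by continuity, so the matrices in (10) are analytic there as well.

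For large $|s|$ with $\operatorname{Re}s\ge-1$, we have $V_N=s^{-1}\big(I-(I+s^\beta\mu^\beta)^{-1}\big)=O(1/s)$. This gives the second condition, with $\kappa=0$ for $\Sigma_2$ and $\kappa=1$ for $\Sigma_3,\Sigma_4$.

Near $s=0$, (6) gives
$$V_N=s^{1-2/N}\big(1+O(s)\big)\ \text{ on }\operatorname{span}\mathbb 1,\qquad V_N^{-1}=s^{1/N}\mu^{-\beta}+sI\ \text{ on }\mathbb 1^\perp.$$
Both are convergent power series in $s^{1/N}$. Substituting into (10) yields the following expansions.

| | $\mathbf G$ on $\operatorname{span}\mathbb 1$ | $\mathbf G$ on $\mathbb 1^\perp$ |
|---|---|---|
| $\Sigma_2$ | $1/q+O(s^{1-2/N})$ | $O(s)$ |
| $\Sigma_3$ | $1/q+O(s)$ | $O(s^{1/2})$ |
| $\Sigma_4$ | $1/q+O(s^{1/3})$ | $O(s^{1/3})$ |

The third condition therefore holds with $a=1-2/N$, $1/2$ and $1/3$, respectively. □

*Remark 4.3 (**Passivity, Unequal Delays and Constraints**):* The gain bound for $\Sigma_4$ also has a storage-function proof. Give each link its own unknown constant delay $h_{ik}$, keeping the coefficient $1+h$ in (5). For each $r$, the function
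$$S_r=\frac12\|\nu_r\|^2+\frac1{2(1+h)}\Big(\|y_r\|^2+\sum_{i,k}p_{ik}\int_{t-h_{ik}}^t\|y_{r,k}\|^2\Big)$$
satisfies
$$\dot S_r=\nu_r^{\mathsf T}v-\frac1{2(1+h)}\sum_{i,k}p_{ik}\,\|y_{r,i}(t)-y_{r,k}(t-h_{ik})\|^2.$$
Integrating against $\rho$ shows that the bank is passive. Apply this to the difference of two solutions and add the primal storage $\frac12\|x-x'\|^2$, as in [1]. The gain $1/m$ follows from strong monotonicity of $\nabla f$ alone. It therefore also holds between any two solutions when $\nabla f_i$ is replaced by the subdifferential of an extended-valued $m$-strongly convex cost, which covers local convex inequality constraints. We claim no convergence rate in this wider setting.

## V. Performance Limits for Linear Protocols

We now show that the rates above are optimal. Slow convergence already appears for the scalar costs
$$f_i(x_i)=\tfrac m2(x_i-\alpha_i)^2,\qquad\alpha\in\mathbb R^n. \tag{11}$$

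*Theorem 5.1 (**Limits on the Rate**):* Let $m,h>0$, and consider an exact $(\gamma,\ell)$-robust protocol. Let $P$ be any network that is not a permutation matrix, and let $w=0$.

(i) Necessarily $\gamma\ge1/m$.

(ii) If $\gamma=1/m$, then $\int_0^\infty\|x-x^*\|\,\mathrm dt=\infty$ for the costs (11) with $\alpha=\mathbb 1$.

(iii) If $\ell=\infty$, then $\limsup_{t\to\infty}t^{1/2}\|x-x^*\|>0$ for some costs (11).

(iv) If $\ell=\infty$ and $\gamma=1/m$, then $\limsup_{t\to\infty}t^{1/3}\|x-x^*\|>0$ for some costs (11).

A protocol that is robust on all directed networks thus pays for it even on a small undirected one. The reason is that uniform robustness makes the symbol a bounded analytic function of two variables. Exactness requires this function to approach both $1/m$ and $0$ near the boundary point $(s,\xi)=(0,1)$, and the Schwarz–Pick lemma limits how quickly it can do so. Part (ii) is an instance of the Julia–Carathéodory phenomenon; see [18] for its two-variable form.

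Throughout this section we write $G=G_m$. We will use the fact that every $\zeta\in\mathbb D$ is an eigenvalue of some network. Indeed, for large $n$ it is a convex combination of the $n$th roots of unity with positive coefficients, and these coefficients define a circulant network.

*Lemma 5.2 (**Range of the Symbol**):* For a $(\gamma,\ell)$-robust protocol, $G$ extends analytically to $\mathbb C_+\times\mathbb D$, and $|G|\le\gamma$ there. If $\ell=\infty$, then also $|G-\gamma/2|\le\gamma/2$.

*Proof:* Fix $\zeta\in\mathbb D$, and a circulant network with $Pv=\zeta v$ and $|v_i|=1$ for all $i$. Take $d=2$ and identify $\mathbb R^2$ with $\mathbb C$. For the costs $m|x_i|^2/2$, inputs along $v$ produce outputs along $v$, with transfer function
$$\Phi(s,\zeta)=G(s,\zeta e^{-hs}).$$
Hence $\Phi(\cdot,\zeta)$ extends analytically to $\mathbb C_+$, with $|\Phi|\le\gamma$.

Suppose next that $\ell=\infty$. Fix $s_0,p\in\mathbb C_+$, and assume that $\Phi_0=\Phi(s_0,\zeta)\ne0$. The response to the input $ve^{s_0t}$ is $x=v\Phi_0e^{s_0t}$ plus an $L_2$ signal, whose transform is $v(\Phi(s,\zeta)-\Phi_0)/(s-s_0)$. Let $Q_i(t)$ be the positive semidefinite matrix that equals
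$$\begin{bmatrix}\operatorname{Re}p&\operatorname{Im}p\\ \operatorname{Im}p&(\operatorname{Im}p)^2/\operatorname{Re}p\end{bmatrix}$$
in the positively oriented orthonormal frame whose first vector points along $v_i\Phi_0e^{s_0t}$. It acts on that vector as multiplication by $p$.

The costs $\frac12x_i^{\mathsf T}(mI+Q_i(t))x_i$ belong to $\mathcal F(m,\infty)$. For these costs, zero input gives zero output, and the same signal $x$ is the response to
$$w=ve^{s_0t}+Qx=v(1+p\Phi_0)e^{s_0t}+(\text{an }L_2\text{ signal}).$$
Comparing norms on $[0,T]$ as $T\to\infty$ gives $|1/\Phi_0+p|\ge1/\gamma$. Since $p\in\mathbb C_+$ is arbitrary, $\operatorname{Re}(1/\Phi_0)\ge1/\gamma$. Equivalently, $|\Phi_0-\gamma/2|\le\gamma/2$, which also holds when $\Phi_0=0$.

It remains to pass from $\Phi$ to $G$. For real $s_1>\sigma_1$, expand
$$\Phi(s,\zeta)=\sum_k a_k(\zeta)\Big(\frac{s-s_1}{s+s_1}\Big)^k.$$
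We have $|a_k|\le\gamma$. Each $a_k$ is analytic in $\zeta$, being a combination of derivatives of $\Phi$ at $s_1$. Thus $\Phi$ is jointly analytic on $\mathbb C_+\times\mathbb D$, and $\Phi=\sum_k\phi_k(s)\zeta^k$ with $|\phi_k|\le\gamma$.

For $\operatorname{Re}s\ge\sigma_1$, the function $e^{khs}\phi_k(s)$ is the $k$th Taylor coefficient of $G(s,\cdot)$, so it is bounded there. It is also bounded for $0<\operatorname{Re}s\le\sigma_1$, and its limit superior in modulus at the imaginary axis is at most $\gamma$. By Phragmén–Lindelöf, $|e^{khs}\phi_k|\le\gamma$ on $\mathbb C_+$. Hence
$$G(s,\xi)=\sum_ke^{khs}\phi_k(s)\,\xi^k$$
defines the extension, and it is bounded in $s$ for each $\xi\in\mathbb D$. When $\operatorname{Re}s$ is so small that $|\xi e^{hs}|<1$, it equals $\Phi(s,\xi e^{hs})$. Applying Phragmén–Lindelöf to $G(\cdot,\xi)$, and to $G(\cdot,\xi)-\gamma/2$ when $\ell=\infty$, completes the proof. □

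*Proof of Theorem 5.1:* The costs (11) act as the costs $mx_i^2/2$ with the constant input $m\alpha$. The error $e=x-x^*$ therefore satisfies
$$\sigma\hat e(\sigma)=\big(mG(\sigma,e^{-h\sigma}P)-J\big)\alpha,\qquad\sigma>0.$$
By linearity, we may take $\alpha$ to be complex. For $\alpha=\mathbb 1$, and for an eigenvector with eigenvalue $\zeta\in\mathbb D$, the right side is $\alpha$ times, respectively,
$$\mathsf b(\sigma)=mG(\sigma,e^{-h\sigma})-1,\qquad \mathsf d_\zeta(\sigma)=mG(\sigma,\zeta e^{-h\sigma}).$$
These measure bias and disagreement. If $e=o(t^{-a})$ with $0\le a<1$, then $\sigma\hat e(\sigma)=o(\sigma^a)$ as $\sigma\downarrow0$. If $e$ is integrable, then $\sigma\hat e(\sigma)=O(\sigma)$.

Exactness on all networks gives $\mathsf b\to0$, and $\mathsf d_\zeta\to0$ for every $\zeta\in\mathbb D$. The first limit proves (i). The two limits show that $G$ is not constant, so the inequalities of Lemma 5.2 are strict.

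(ii) Here $W=1-mG$ has positive real part. For real $\zeta\in(0,1)$, apply (2) to $W(\sigma,\cdot)$ with $\xi=e^{-h\sigma}$ and $\xi'=\zeta\xi$. This gives
$$|1-\mathsf d_\zeta(\sigma)|\le\frac{1+\xi}{1-\xi}\cdot\frac{1-\zeta\xi}{1+\zeta\xi}\,|\mathsf b(\sigma)|.$$
If the error for $\alpha=\mathbb 1$ were integrable, then $|\mathsf b(\sigma)|\le c\sigma$. Letting $\sigma\downarrow0$ would give $1\le\frac{2c}h\cdot\frac{1-\zeta}{1+\zeta}$, which fails for $\zeta$ near $1$.

For (iii) and (iv), Hadamard's inequality gives $|\det P|<1$, since $P$ is not a permutation matrix. So $P$ has an eigenvalue $\zeta\in\mathbb D$. Let $W$ be any analytic function on $\mathbb C_+\times\mathbb D$ with positive real part, and put
$$\varepsilon=\sigma\tanh(h\sigma/2),\qquad\text{so that }\varepsilon\sim h\sigma^2/2\text{ as }\sigma\downarrow0.$$
The analytic curve $s\mapsto\big(s,\frac{s-\varepsilon}{s+\varepsilon}\big)$ maps $\mathbb C_+$ into $\mathbb C_+\times\mathbb D$. It passes through $(\varepsilon,0)$ and $(\sigma,e^{-h\sigma})$. Apply (1) along this curve, and then (2) in the second variable. We obtain
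$$|W(\varepsilon,\zeta e^{-h\varepsilon})|\le\frac{1+|\zeta|}{1-|\zeta|}\,\coth\Big(\frac{h\sigma}2\Big)\,|W(\sigma,e^{-h\sigma})|. \tag{12}$$

(iii) By Lemma 5.2, we may take $W=1/(mG)$. For small $\sigma$, (12) gives $|\mathsf d_\zeta(\varepsilon)|\ge c\sigma\ge c\sqrt\varepsilon$. The errors for the real and imaginary parts of the eigenvector therefore cannot both be $o(t^{-1/2})$.

(iv) Now $\operatorname{Re}(1/G)>m$, so we may take $W=1/(mG)-1$. For small $\sigma$, (12) gives
$$|\mathsf b(\sigma)|\,|\mathsf d_\zeta(\varepsilon)|\ge c\sigma.$$
If the error were $o(t^{-1/3})$ for every $\alpha$, the left side would be $o(\sigma^{1/3}\varepsilon^{1/3})=o(\sigma)$. This is a contradiction. □

The gain hypothesis was applied to time-varying costs only to obtain the second bound of Lemma 5.2, which enters (iii) and (iv). There is a version of (iv) that avoids them. Suppose that, as in [1, Theorem 4.1], the gain is at most $1/q$ for each time-invariant scalar cost $qx_i^2/2$ with $q\ge m$, on every network. Then $|1/G-m+q|=1/|G_q|\ge q$ wherever $G\ne0$. Letting $q\to\infty$ gives $\operatorname{Re}(1/G)\ge m$, and the same proof gives the limit $t^{-1/3}$.

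We next show that infinite dimension is necessary for a uniform gain, whatever the rate of convergence.

*Theorem 5.3 (**Finite-Dimensional Protocols**):* Let $h\ge0$. Suppose that, for the costs (11), a finite-dimensional protocol has finite gain and converges to $x^*$ when $w=0$, on every network. Then there is $c>0$ such that its gain $\gamma_n$ for these costs on the directed ring of $n$ agents satisfies $\gamma_n\ge cn$.

The qualitative obstruction is closely related to the boundary regularity of bounded rational functions of several variables [19]. The proof below obtains the linear growth by locating the slow poles.

*Proof:* Write the rational function $G(s,\xi)$ as a quotient of coprime real polynomials, and substitute $\xi=e^{-\lambda-hs}$. This gives
$$\Psi(s,\lambda)=G(s,e^{-\lambda-hs})=\frac{\mathsf N(s,\lambda)}{\mathsf D(s,\lambda)},$$
where $\mathsf N$ and $\mathsf D$ are entire and have only isolated common zeros. The original denominator divides $\det(s-A+mBC-\xi E)$, so its leading coefficient in $s$ is constant. Hence $\mathsf D(\cdot,\lambda)\not\equiv0$ for every $\lambda$.

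For $\lambda\in\mathbb C_+$, the number $e^{-\lambda}$ is an eigenvalue of a network, so $\Psi(\cdot,\lambda)$ is bounded on $\mathbb C_+$. Every zero of $\mathsf D$ with $\operatorname{Re}s\ge0$ and $\lambda\in\mathbb C_+$ is therefore a common zero. Zeros of an analytic function of two variables are never isolated, so $\mathsf D$ has no zeros in $\mathbb C_+\times\mathbb C_+$. It also follows that $\mathsf D(0,\cdot)\not\equiv0$. Convergence to $x^*$ gives
$$\lim_{s\downarrow0}\Psi(s,0)=1/m,\qquad \mathsf N(0,\cdot)\equiv0.$$

By the Weierstrass preparation theorem [20], near the origin we can write
$$\Psi=U\cdot R_\lambda,\qquad R_\lambda(s)=\prod_{k=1}^M\frac{s-z_k(\lambda)}{s-p_k(\lambda)}.$$
Here $U$ is analytic and nonzero, the numerator and denominator have coefficients analytic in $\lambda$, and all $z_k,p_k$ tend to $0$ with $\lambda$. The two degrees agree because $\Psi(s,0)$ has a finite nonzero limit. For small $\lambda\ne0$, we have $R_\lambda(0)=0$ and $R_\lambda(\infty)=1$.

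Take $\lambda=\mathrm j\theta$ with $\theta=2\pi/n$ and $n$ large. We claim that, for constants $c_1,c_2>0$,
$$|p_k|\ge c_1\theta,\qquad -c_2\theta^2\le\operatorname{Re}p_k\le0. \tag{13}$$
By Puiseux's theorem [20], $p_k(\lambda)=b_k\lambda^{r_k}(1+o(1))$ as $\lambda\to0$ in the closed right half-plane, with $b_k\ne0$ and $r_k>0$. If $r_k>1$, the argument of $\lambda^{r_k}$ would sweep an interval longer than $\pi$. This would give a zero of $\mathsf D$ in $\mathbb C_+\times\mathbb C_+$. Thus $r_k\le1$, which proves the first bound.

By continuity, $\operatorname{Re}p_k(\mathrm j\theta)\le0$. The sum $\sum_kp_k(\lambda)$ is analytic, has real Taylor coefficients, and vanishes at $0$. Its real part at $\mathrm j\theta$ is therefore $O(\theta^2)$, which completes the proof of (13).

Write $R=R_{\mathrm j\theta}$ and $\Gamma=\sup_{\mathbb C_+}|R|$. The ring has the eigenvalue $e^{-\mathrm j\theta}$, so $|R|\le c\gamma_n$ on the part of $\mathbb C_+$ inside a fixed disc about $0$. Outside that disc, $R\to1$ uniformly as $n\to\infty$. Hence $\Gamma\le c\gamma_n+2$.

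The rational function $R(s)\prod_k\frac{s-p_k}{s+\bar p_k}$ has no poles in the open left half-plane, and has modulus at most $\Gamma$ on the imaginary axis. By the maximum principle,
$$|R(s)|\le\Gamma\prod_k\frac{|s+\bar p_k|}{|s-p_k|},\qquad\operatorname{Re}s<0.$$
Let $\mathcal C$ be the boundary of the union of the discs $|s-p_k|\le\theta^2$. By (13), $|R|\le(1+2c_2)^M\Gamma$ and $|s|\ge c_1\theta/2$ on $\mathcal C$. Its length is at most $2\pi M\theta^2$. The residue theorem gives
$$1=R(\infty)-R(0)=\frac1{2\pi\mathrm j}\oint_{\mathcal C}\frac{R(s)}s\,\mathrm ds,$$
and the right side has modulus at most $c\,\Gamma\theta$. Thus $\gamma_n\ge cn$ for large $n$. The remaining values of $n$ are covered by $\gamma_n\ge1/m$. □

Finally, we check that the delay alone does not force slow convergence. The construction is a version of the scattering idea used in [5].

*Proposition 5.4 (**Undirected Networks**):* For every $h>0$, there is a protocol that has gain at most $1/m$ for all costs in $\mathcal F(m,\infty)$, and converges exponentially, on every symmetric network.

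*Proof:* Let $\chi(s)=e^{-hs}/(1+s)$, and take
$$\dot x=u-z,\qquad z=x+\chi^2(x+z)-2\chi Px.$$
This has the form (3), with the local delay $2h$ included in the state. For an eigenvalue $p\in[-1,1]$ of $P$, the transfer function (4) is $1/(s+q+Z_p)$, where
$$Z_p=\frac{1-p}2\cdot\frac{1+\chi}{1-\chi}+\frac{1+p}2\cdot\frac{1-\chi}{1+\chi}.$$
For $\operatorname{Re}s\ge0$ and $s\ne0$, we have $|\chi|<1$ and hence $\operatorname{Re}Z_p\ge0$. Since $P$ is symmetric, $\|\mathbf G\|\le1/q$. Each transfer function is meromorphic, and is $O(1/s)$ at infinity in $\operatorname{Re}s\ge-1/2$. Its singularity at $0$ is removable, with value $1/q$ if $p=1$ and $0$ otherwise. Lemma 4.2(a) applies with $\delta=0$. □

## VI. Conclusions

The network-independent gain of the primal-dual algorithm can be retained on directed, doubly stochastic networks with delay. Among linear time-invariant protocols that are identical across agents and networks, this requires an infinite-dimensional state. Exponential convergence is then possible precisely when a smoothness bound is known and the gain may exceed $1/m$. Dropping these concessions one at a time, or together, gives the optimal exponents $1$, $1/2$ and $1/3$ of the table, the first as a supremum.

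Several questions remain. We do not know whether the rate $1/t$ itself is attainable when $\gamma=1/m$ and $\ell<\infty$. We have not optimized the exponential rate of $\Sigma_1$ for a given $\gamma$. Finally, replacing the oscillator bank in $\Sigma_4$ by finitely many oscillators preserves the gain $1/m$ by Remark 4.3, but must sacrifice exactness by Theorem 5.3. The best tradeoff between the number of states and the resulting bias would be useful for implementation.

## References

[1] J. W. Simpson-Porco, "Input/output analysis of primal-dual gradient algorithms," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Allerton Conf. on Communication, Control, and Computing*, 2010, pp. 557–561.

[3] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, no. 1, 2019.

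[4] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182.

[5] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," arXiv:1609.04666.

[6] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

[7] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[8] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 66, no. 9, 2021.

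[9] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[10] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, vol. 49, no. 10, 2004.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[12] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[13] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096.

[14] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[15] J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

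[16] R. Gorenflo and F. Mainardi, "Fractional calculus: Integral and differential equations of fractional order," in *Fractals and Fractional Calculus in Continuum Mechanics*. Springer, 1997.

[17] G. Montseny, "Diffusive representation of pseudo-differential time-operators," *ESAIM: Proceedings*, vol. 5, 1998.

[18] J. Agler, J. E. McCarthy, and N. J. Young, "A Carathéodory theorem for the bidisk via Hilbert space methods," *Mathematische Annalen*, vol. 352, 2012.

[19] K. Bickel, G. Knese, J. E. Pascoe, and A. Sola, "Local theory of stable polynomials and bounded rational functions of several variables," arXiv:2109.07507.

[20] G. Fischer, *Plane Algebraic Curves*. American Mathematical Society, 2001.
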